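# Sharp Sparsity of the Ordinary NPMLE for Finitely Smooth Location Mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Existing sparsity theorems for the nonparametric maximum likelihood estimator (NPMLE) of a multivariate mixture use either an analytic kernel or a random reweighting of the likelihood. We prove a sharp theorem that uses neither. We consider location mixtures in $\mathbb R^d$ with a known compact parameter set and a positive noise density whose Fourier transform decays like $|\omega|^{-\beta}$, where $\beta>\max\{d+2,d(d+1)/2\}$. Under regularity conditions met by the variance-gamma (Matérn) family, every exact NPMLE has $O_{\mathbb P}(n^{d/(2\beta+d)})$ atoms, uniformly over the true mixing distribution. This order is attained whenever that distribution is not singular. The count also adapts: its order is $n^{s/(2\beta-d+2s)}$ for regular $s$-dimensional mixing distributions, and it is $O_{\mathbb P}(\log n)$ for finite mixtures. The proof perturbs the observations instead of their weights. Atoms make the maximized likelihood curve as a function of the data, and integration by parts limits the average curvature.

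## 1 Introduction

Suppose that $X_1,\dots,X_n\in\mathbb R^d$ are drawn independently from a location mixture $f_{G^*}$ with a known noise density $k$, where
$$f_G(x)=\int k(x-\theta)\,dG(\theta).$$
For a compact set $K\subset\mathbb R^d$, an NPMLE (Kiefer and Wolfowitz, 1956) is a solution of
$$\widehat G\in\operatorname*{arg\,max}_{G\in\mathcal P(K)}\sum_{i=1}^n\log f_G(X_i).$$
Nothing in this program penalizes the number of components, and convex geometry guarantees only a solution with at most $n$ atoms (Lindsay, 1983).

For Gaussian noise the solution is far smaller. Polyanskiy and Wu (2020) obtained $O(\log n)$ atoms on the line under sub-Gaussian mixing, and named the effect self-regularization. For a hypercube $K$ in any fixed dimension, Han, Shen and Wu (2026) obtained $O_{\mathbb P}\{(\log n/\log\log n)^d\}$ atoms, and $O_{\mathbb P}(1)$ for finite mixtures. Both proofs count the critical points of a holomorphic function, so both depend on analyticity.

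Jiang (2026) found a mechanism that works for every positive continuous kernel. If the observations receive independent Gamma weights, each atom adds curvature to the optimal value as a function of the weights. A change of variables then bounds the number of atoms by an effective dimension. That theorem concerns the reweighted estimator, and in its full generality it is false without the weights (Section 3).

This leaves open whether the ordinary NPMLE self-regularizes for ordinary smooth noise, the other standard regime of deconvolution (Fan, 1991). Some one-dimensional information is available. The Grenander estimator, which is explicit, has order $n^{1/3}$ pieces under regularity conditions (Groeneboom, 2011). For Laplace noise, the atoms lie among the observations projected onto $K$ (Xiong, Ju and Rao, 2026). For the kernels considered here we know of no previous bound of smaller order than $n$.

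We determine the order of the number of atoms. Assume that $k$ is positive with regular tails, and that its Fourier transform has no zeros and is asymptotically homogeneous of degree $-\beta$, with $\beta>\max\{d+2,d(d+1)/2\}$. Assumption 1 gives the precise conditions. Theorem 1 shows that, for every $G^*\in\mathcal P(K)$,
$$\#\operatorname{supp}(\widehat G)=O_{\mathbb P}\{r_n(G^*)\},\qquad r_n(G^*)\le Cn^{d/(2\beta+d)},$$
where $r_n(G^*)$ is an explicit count of dyadic cubes. No logarithmic factor is lost. Corollary 1 gives a matching lower bound for every nonsingular $G^*$ and for regular $G^*$ of any dimension $s\in(0,d]$. In these cases, no mixture with fewer atoms in order of magnitude can attain the Hellinger rate of the NPMLE.

The starting point is Jiang's support–sensitivity inequality, with the positions of the observations taking the place of the weights. These positions are already random, so the estimator needs no modification. Integration by parts then bounds the expected sensitivity (Theorem 2). This step is in the spirit of Stein (1981) and of the degrees-of-freedom calculation of Meyer and Woodroofe (2000).

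The new difficulty is that moving the data detects a perturbation of the fit only through its gradient at the sample points. An atom therefore contributes no automatic amount of sensitivity. For separated atoms, a sampled Poincaré inequality supplies the contribution. Atoms may also cluster at scales far below the spacing of the data, and we show that a cluster of more than a fixed size would make the sensitivity too large. This second argument makes the count exact.

Section 2 states the results. Section 3 gives the sensitivity bound for general kernels, Section 4 applies it, and Section 5 discusses limitations. The proofs are in the appendices.

**Notation.** We write $\hat v(\omega)=\int e^{-i\omega\cdot x}v(x)\,dx$, and $\|\cdot\|_{H^m}$ is the Sobolev norm of real order $m$. The squared Hellinger distance is $H^2(f,g)=\int(\sqrt f-\sqrt g)^2$. We put $f_*=f_{G^*}$ and use $f_\nu$ also for signed or complex $\nu$. A cube $Q$ has side $\ell_Q$, and $tQ$ is the closed concentric cube of side $t\ell_Q$. Unless stated otherwise, the constants $C,c>0$ and those implicit in $\lesssim$ and $\asymp$ depend only on $d$, $K$ and $k$.

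## 2 Model, effective dimension, and main results

### 2.1 Ordinary smooth location mixtures

**Assumption 1.** The set $K\subset\mathbb R^d$ is nonempty and compact, $\beta>\max\{d+2,d(d+1)/2\}$, and $k$ is a positive continuous probability density with the following properties.

- **(a)** The transform $\hat k$ is smooth, and $|\hat k(\omega)|\ge c(1+|\omega|)^{-\beta}$.
- **(b)** There are $\kappa\in(0,1]$ and a smooth function $\sigma$ on $\mathbb R^d\setminus\{0\}$, positively homogeneous of degree $-\beta$, such that for every multi-index $\alpha$,
$$|\partial^\alpha(\hat k-\sigma)(\omega)|\le C_\alpha|\omega|^{-\beta-\kappa-|\alpha|},\qquad|\omega|\ge1.$$
- **(c)** For every $\alpha$, $|\partial^\alpha k(x)|\le C_\alpha k(x)$ when $|x|\ge1$.
- **(d)** In the *spline case*, meaning that $d=1$, $\beta$ is an integer and $\sigma$ is a multiple of $\omega^{-\beta}$, the derivative $k^{(\beta)}$ is bounded on $\mathbb R\setminus\{0\}$.

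Put $\gamma=\beta-d$. Such a density is twice continuously differentiable, is smooth away from the origin, and has a singularity of order $\gamma$ there.

The basic example is the variance-gamma density, also called the generalized Laplace or Matérn density:
$$\hat k(\omega)=(1+|\omega|^2)^{-\beta/2},\qquad k(x)\propto|x|^{\gamma/2}\,\mathsf K_{\gamma/2}(|x|).$$
Conditions (a) and (b) hold with $\sigma=|\omega|^{-\beta}$ and $\kappa=1$. Condition (c) follows from the recurrences for the Bessel function $\mathsf K$ and from $\mathsf K_a(t)\asymp t^{-1/2}e^{-t}$ for $t\ge1$. In the spline case $k$ is a polynomial in $|x|$ times $e^{-|x|}$, which gives (d). Thus every $\beta$ in the stated range is covered. So are the skewed densities proportional to $e^{b\cdot x}k(x)$ with $|b|<1$, and their invertible linear images.

### 2.2 Effective dimension

Rearranging mass $m$ inside a cube of side $\ell$, with low-order moments held fixed, changes the density by about $m\ell^{\beta-d/2}$ in $L^2$. We count the cubes on which this is large enough for the sample to detect.

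**Definition 1.** A dyadic cube $Q$ with $\ell_Q\le1$ is *heavy* if
$$n\,G^*(5Q)^2\,\ell_Q^{2\beta-d}>1.$$
The *effective dimension* $r_n=r_n(G^*)$ is one plus the number of heavy cubes.

### 2.3 The sparsity and accuracy theorem

**Theorem 1 (Sparsity and accuracy).** *Under Assumption 1, there are $C,c>0$ such that for every $G^*\in\mathcal P(K)$, $n\ge2$ and $t\ge1$, the following hold with probability at least $1-C/t-Cn^{-c}$.*

1. *All NPMLEs are supported in a common set of at most $t\,r_n(G^*)$ points.*
2. *Every NPMLE satisfies $H^2(f_{\widehat G},f_*)\le t\,r_n(G^*)/n$.*

*Moreover, $r_n(G^*)\le Cn^{d/(2\beta+d)}$ for every $G^*\in\mathcal P(K)$.*

Part 1 counts every atom, however small its mass and however close its neighbors.

**Corollary 1 (Exact order).** *Let Assumption 1 hold, fix $G^*\in\mathcal P(K)$, and let $0<s\le d$. Suppose that there are $A<\infty$ and a nonzero measure $G_1\le G^*$ such that, for all $\ell\in(0,1]$,*

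- *$\operatorname{supp}(G^*)$ can be covered by $A\ell^{-s}$ balls of radius $\ell$;*
- *$G_1$ gives mass at most $A\ell^s$ to each ball of radius $\ell$.*

*Then for each $\varepsilon>0$ there is $B<\infty$ such that, for all large $n$, with probability at least $1-\varepsilon$ every NPMLE satisfies*
$$B^{-1}n^{s/(2\beta-d+2s)}\le\#\operatorname{supp}(\widehat G)\le Bn^{s/(2\beta-d+2s)}.$$
*In particular, the order is $n^{d/(2\beta+d)}$ whenever $G^*$ has a nonzero absolutely continuous part.*

The corollary also covers any distribution with a density on a compact $s$-dimensional submanifold, $s\ge1$.

**Corollary 2 (Finite mixtures).** *Under Assumption 1, every NPMLE has $O_{\mathbb P}(m\log n)$ atoms, uniformly over $G^*\in\mathcal P(K)$ with at most $m$ atoms.*

## 3 A sensitivity bound for the ordinary NPMLE

Low-dimensional fitted values alone do not make the ordinary NPMLE sparse. Divide $[0,1]$ into $n^3$ equal cells $B_\theta$, take the component densities $1-\varepsilon+\varepsilon n^3\mathbf 1_{B_\theta}$, and let $G^*$ be uniform. With probability at least $1-1/n$, the observations occupy distinct cells. The unique NPMLE is then uniform on those $n$ cells. This holds for every $\varepsilon\in(0,1)$, although the set of fitted vectors shrinks to a point as $\varepsilon\to0$. Here the fit does not react to small movements of the data. The next theorem bounds the total size of that reaction.

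In this section only, let $\{k_\theta\}$ be any family of positive densities on $\mathbb R^d$ indexed by a compact metric space. Assume that $k_\theta(x)$ and its first two $x$-derivatives are jointly continuous. Write $f_G=\int k_\theta\,dG$, and let the data have density $f_*=f_{G^*}$. For a compactly supported $C^1$ function $w\ge0$, define
$$h_G=\log\frac{f_G}{f_*},\qquad\mathcal Lh=\frac{\operatorname{div}(wf_*\nabla h)}{f_*},\qquad\Gamma_n(w)=\mathbb E\sup_G\sum_{i=1}^n(h_G-\mathcal Lh_G)(X_i).$$
Since $\mathcal Lh_G(X_i)$ has mean zero, $\Gamma_n(w)$ is an expected maximal log-likelihood ratio with one additional centered term. Also put
$$\|u\|_n^2=\sum_{i=1}^n|u(X_i)|^2,\qquad\mathcal E_n(u)=\sum_{i=1}^nw(X_i)|\nabla u(X_i)|^2.$$
For a finitely supported NPMLE $G$, a *mass direction* is a function $u=f_\nu/f_G$, where $\nu$ is a signed measure on $\operatorname{supp}(G)$.

**Theorem 2 (Sensitivity bound).** *There is a random variable $\mathcal T\in[0,\infty)$ with $\mathbb E\mathcal T\le\Gamma_n(w)$ for which the following holds almost surely. For every finitely supported NPMLE and all of its mass directions $u_1,\dots,u_m$ such that $\|\sum_ab_au_a\|_n\le|b|$ for all $b\in\mathbb R^m$,*
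$$\sum_{a=1}^m\mathcal E_n(u_a)\le\mathcal T.$$

We use two consequences. Taking $m=1$ and rescaling gives
$$\mathcal E_n(u)\le\mathcal T\,\|u\|_n^2.\tag{1}$$
This extends to complex $\nu$ by adding real and imaginary parts. Next, for a linear space $V$ of mass directions,
$$\mathcal E_n(u)>\|u\|_n^2\ \text{ for all }u\in V\setminus\{0\}\quad\Longrightarrow\quad\dim V\le\mathcal T.\tag{2}$$
Indeed, (1) shows that $\|\cdot\|_n$ is a norm on $V$, and the theorem applies to an orthonormal basis.

## 4 Ordinary smooth mixtures: sensitivity, separated atoms and clusters

We return to Assumption 1. All statements in this section are for $n$ larger than a constant.

### 4.1 Moving the data at the local statistical scale

Start from the unit dyadic cubes of $\mathbb R^d$ and subdivide heavy cubes until none is left. This is an adaptive partition of the kind used by Birman and Solomyak (1967). Let $\ell(x)$ be the side of the final cube containing $x$. Then
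$$\ell(x)\ge\ell_{\min}:=\tfrac12n^{-1/(2\beta-d)}.$$
Fix a large cube $\Omega\supset K$ with integer vertices, specified in Appendix C.1, and let $\mathcal Q$ be the set of final cubes in $\Omega$. Each subdivision adds $2^d-1$ cubes, so $\#\mathcal Q\lesssim r_n$.

Let $\psi_Q$ be the rescaling of a fixed smooth function with values in $[0,1]$, equal to one on $3Q$ and supported in $4Q$. We apply Theorem 2 with
$$w=\sum_{Q\in\mathcal Q}\ell_Q^2\,\psi_Q.$$

**Proposition 1 (Expected sensitivity).** *We have $\Gamma_n(w)\le Cr_n$. There is also a random variable with mean at most $Cr_n/n$ that bounds $H^2(f_G,f_*)$ for every NPMLE $G$.*

### 4.2 Separated atoms

The restriction on $\beta$ implies $4/(2\beta-d)+d/(2\beta+d)<2/d$. We can therefore fix $\vartheta$ with
$$\frac1{2\beta-d}+\frac d{2(2\beta+d)}<\vartheta<\frac1d-\frac1{2\beta-d},\tag{3}$$
taking $\vartheta=3/4$ when $d=1$. Put $\rho=n^{-\vartheta}$, and let $\tau\asymp n^{-1/d}(\log n)^2$ be a dyadic number. Let $\mathcal D$ be the event on which:

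- **(D1)** each dyadic cube of side $\tau$ in $\Omega$ contains between $cn\tau^d$ and $Cn\tau^d$ observations;
- **(D2)** $\prod_{l\ne i}\min\{1,n|X_l-X_i|^d\}\ge n^{-4}$ for every $i$;
- **(D3)** if $d=1$, the empirical distribution function is uniformly within $n^{-1/4}$ of the true one.

**Proposition 2 (Separated atoms).** *Almost surely on $\mathcal D$, every $\rho$-separated set of atoms of a finitely supported NPMLE has at most $\mathcal T+Cr_n$ points.*

### 4.3 From separated atoms to the exact count

**Proposition 3 (Clusters).** *There are constants $M$ and $c>0$ such that the following holds almost surely on $\mathcal D$. If a finitely supported NPMLE $G$ has at least $M$ atoms in a ball of radius $\rho$ centered in $K$, then*
$$\mathcal T\ge n^{d/(2\beta+d)+c}\qquad\text{or}\qquad H^2(f_G,f_*)\ge c.$$

A cluster carries signed measures with many vanishing moments. Their convolutions with $k$ decay quickly away from the cluster, which makes the ratio in (1) large. An observation very near the cluster could spoil this by dominating $\|u\|_n$. We therefore force $u$ to vanish at the $T$ nearest observations, at a cost whose exponent is linear in $T$. Condition (D2) and the divergence of the harmonic series give a bounded $T$ for which this cost is negligible. The second alternative in the proposition is needed only in the spline case.

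## 5 Discussion

Self-regularization of the ordinary NPMLE does not require an analytic kernel. Under the conditions of Corollary 1, the estimator selects the smallest order of model size compatible with its Hellinger rate, without knowing the dimension of the mixing distribution.

Several restrictions remain. The condition $\beta>d+2$ provides two derivatives of the likelihood, and it excludes the Laplace density itself. The quadratic condition on $\beta$ is used only in (3). The parameter set is fixed and the model is correctly specified. We do not prove uniqueness or exponential tail bounds, and we do not claim that the logarithm in Corollary 2 is necessary.

Theorem 2 uses no convolution structure. Applying it to another family requires a bound on $\Gamma_n(w)$ and a lower bound on the gradients of mass directions.

## Appendix A. Proofs of the main results

### A.1 Proof of Theorem 1

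After enlarging $C$, we may assume that $n$ is large.

*Step 1: the effective dimension.* The sum of $G^*(5Q)$ over the dyadic cubes of side $\ell$ is bounded. Hence at most $C\sqrt n\,\ell^{\beta-d/2}$ of them are heavy. If $\operatorname{supp}(G^*)$ has covering numbers at most $A\ell^{-s}$ with $s>0$, then
$$r_n\lesssim1+\sum_{\ell\le1\text{ dyadic}}\min\{A\ell^{-s},\sqrt n\,\ell^{\beta-d/2}\}\le C_{A,s}\,n^{s/(2\beta-d+2s)}.\tag{4}$$
The choice $s=d$ is available uniformly in $G^*$.

*Step 2: the data event.* The density $f_*$ is uniformly bounded, and is uniformly bounded below on $\Omega$; see (6). Chernoff's inequality gives (D1) and the Dvoretzky–Kiefer–Wolfowitz inequality gives (D3), each outside probability $O(1/n)$.

For every $x$, boundedness of $f_*$ gives
$$\mathbb E\min\{1,n|X_1-x|^d\}^{-1/2}\le1+C/n.$$
The power $-1/2$ of the product in (D2) therefore has mean at most $e^C$. Markov's inequality and a union bound over $i$ yield $\mathbb P(\mathcal D^c)\lesssim1/n$.

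*Step 3: finitely supported maximizers.* Use Theorem 2, Proposition 1, (4) and Markov's inequality. Outside probability $C/t+Cn^{-c}$, the event $\mathcal D$ holds, $\mathcal T\le tr_n$, every NPMLE has $H^2\le tr_n/n$, and neither alternative in Proposition 3 occurs.

On this event, choose a maximal $\rho$-separated subset of the atoms of a finitely supported NPMLE. By Proposition 2 it has at most $(t+C)r_n$ points. The balls of radius $\rho$ around them cover the support, and each contains fewer than $M$ atoms. The total is at most $M(t+C)r_n$.

*Step 4: all maximizers.* The set of NPMLEs is compact and convex, and its extreme points have finite support (Jiang, 2026, Lemma 4). An average of finitely many extreme points is a finitely supported NPMLE. So the union of the supports of all extreme points obeys the bound of Step 3. By the Krein–Milman theorem, this finite set supports every NPMLE. Rescaling $t$ finishes the proof. ∎

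### A.2 Proofs of the corollaries

*Proof of Corollary 1.* Constants in this proof may depend on $A$, $s$ and $G_1$. The upper bound follows from (4).

Let $G\in\mathcal P(K)$ have $N$ atoms. Choose a dyadic $\ell\asymp N^{-1/s}$ so small that the cubes $Q$ of side $\ell$ for which $4Q$ contains an atom carry at most half of the mass of $G_1$. Let $\varphi$ be the sum of $\psi_Q$ over the other cubes of side $\ell$ that meet $\operatorname{supp}(G^*)$. Then $\int\varphi\,d(G^*-G)\ge c$, while (9) below gives $\|\varphi\|_{H^\beta}^2\lesssim\ell^{d-2\beta-s}$. By duality and (7),
$$H^2(f_G,f_*)\gtrsim\ell^{2\beta-d+s}\asymp N^{-(2\beta-d+s)/s}.$$
Theorem 1 and (4) give $H^2(f_{\widehat G},f_*)=O_{\mathbb P}(n^{-(2\beta-d+s)/(2\beta-d+2s)})$. Comparing the two bounds proves the lower bound.

If $G^*$ has a nonzero absolutely continuous part, truncate its density to obtain $G_1$ with $s=d$. ∎

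*Proof of Corollary 2.* There are $O(m)$ heavy cubes of each size, and only $O(\log n)$ sizes can be heavy. ∎

## Appendix B. Proof of the sensitivity bound

*Proof of Theorem 2.* Let $\Psi(x_1,\dots,x_n)=\max_G\sum_ih_G(x_i)$. The functions $h_G$ are uniformly bounded in $C^2$ on compact sets, so $\Psi$ is locally semiconvex. By Alexandrov's theorem it has a second-order expansion almost everywhere. Its distributional Hessian is the pointwise Hessian plus a positive semidefinite singular measure (Evans and Gariepy, 2015, Chapter 6). Let $\mathcal L_i\Psi$ denote $\mathcal L$ applied in the variable $x_i$, using pointwise derivatives.

*Integration by parts.* Fix the other variables. Near $\operatorname{supp}(w)$, the function $x_i\mapsto\Psi$ is Lipschitz and semiconvex, with constants independent of those variables. Hence $\mathcal L_i\Psi$ is bounded below. Testing the distributional Laplacian against $wf_*\ge0$ gives
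$$\int\{wf_*\Delta_i\Psi+\nabla(wf_*)\cdot\nabla_i\Psi\}\,dx_i\le0.$$
Thus $\mathbb E\mathcal L_i\Psi(X)\le0$. The random variable
$$\mathcal T=\sum_i\mathcal L_i\Psi(X)+\sup_G\sum_i(h_G-\mathcal Lh_G)(X_i)$$
is therefore almost surely finite, with $\mathbb E\mathcal T\le\Gamma_n(w)$.

*Curvature from mass directions.* Suppose that $\Psi$ has a second-order expansion at $X$. Let $G$ be a finitely supported NPMLE, let $u=f_\nu/f_G$ be a mass direction, and let $\bar\nu$ be the total mass of $\nu$. First-order optimality gives
$$\frac1n\sum_i\frac{k_\theta(X_i)}{f_G(X_i)}=1,\qquad\theta\in\operatorname{supp}(G),\tag{5}$$
and so $\sum_iu(X_i)=n\bar\nu$.

Move one observation $X_i$ to $X_i+te$, where $e$ is a coordinate vector. For small $t$ of either sign, $(G+t\nu)/(1+t\bar\nu)$ is a probability measure. Its objective at the moved sample is
$$\Psi(X)+t\,\partial_eh_G(X_i)+\frac{t^2}2\left\{\partial_e^2h_G(X_i)+2\partial_eu(X_i)-\|u\|_n^2+n\bar\nu^2\right\}+o(t^2).$$
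This is a lower bound for $\Psi$ at the moved sample. Consequently $\nabla_i\Psi=\nabla h_G(X_i)$, and the second derivative of $\Psi$ in this direction is at least
$$\partial_e^2h_G(X_i)+2\partial_eu(X_i)-\|u\|_n^2.$$
Choose $u=\sum_ab_au_a$ with $b_a=\partial_eu_a(X_i)$. The last two terms then total at least $|b|^2$. Multiplying by $w(X_i)$ and summing over $e$ and $i$ gives
$$\sum_a\mathcal E_n(u_a)\le\sum_i\mathcal L_i\Psi(X)-\sum_i\mathcal Lh_G(X_i).$$
Since $G^*$ is feasible, $\sum_ih_G(X_i)\ge0$, and the right side is at most $\mathcal T$. A finitely supported NPMLE always exists, so taking $u_a=0$ shows that $\mathcal T\ge0$. ∎

## Appendix C. Expected sensitivity and separated atoms

### C.1 Basic estimates

Positivity, $k\in C^2$ and Assumption 1(c) give $|\nabla k|+|\nabla^2k|\lesssim k$ everywhere. Hence, uniformly in $G\in\mathcal P(K)$,
$$f_G\asymp k,\qquad|\nabla f_G|+|\nabla^2f_G|\lesssim f_G.\tag{6}$$
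Write $\|\mu\|=\|\mu\|_{H^{-\beta}}$. Since $|\hat k|\asymp(1+|\omega|)^{-\beta}$ and $k$ is bounded,
$$\|f_\mu\|_{H^m}\asymp\|\mu\|_{H^{m-\beta}},\qquad H^2(f_G,f_*)\gtrsim\|G-G^*\|^2.\tag{7}$$

Let $\chi_K$ be a smooth cutoff, equal to one near $K$ and supported within distance one of $K$. If $\operatorname{dist}(x,K)\ge2$ and $|\alpha|\le2$, then for $\mu$ supported in $K$,
$$\|\chi_K\,\partial^\alpha k(x-\cdot)\|_{H^\beta}\lesssim k(x),\qquad|\partial^\alpha f_\mu(x)|\le C_0\,k(x)\|f_\mu\|_{L^2}.\tag{8}$$
Choose $\Omega$ to contain all points within distance two of $K$ and to satisfy $C_0^2\int_{\Omega^c}k^2\le1/2$.

Suppose that $Q$ and $Q'$ are final cubes with $4Q\cap4Q'\ne\emptyset$ and $\ell_{Q'}\le\ell_Q/16$. The parent $Q''$ of $Q'$ is heavy and $5Q''\subset5Q$, so $Q$ would be heavy too. Final cubes whose fourfold dilates meet therefore have comparable sides. It follows that these dilates have bounded overlap, that $w\lesssim\ell^2$ and $|\nabla w|\lesssim\ell$ everywhere, and that $w\ge\ell^2$ on $\Omega$.

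For any finite family of cubes with sides at most one whose fourfold dilates have bounded overlap,
$$\Big\|\sum_Qa_Q\psi_Q\Big\|_{H^m}^2\le C_m\sum_Qa_Q^2\,\ell_Q^{d-2m},\qquad m\ge0.\tag{9}$$
For integer $m$ this follows by differentiation, and interpolation gives the other values.

### C.2 Proof of Proposition 1

*Step 1: splitting the kernel.* Let $\chi$ be smooth, equal to one near zero and supported in the unit ball. For $\ell\le1$, define $U_\ell$ by
$$\hat U_\ell(\omega)=\ell^{-\beta}\hat k(\omega/\ell)\{1-\chi(\omega)\}.$$
Uniformly in $\ell$, we have $|\partial^\alpha\hat U_\ell|\le C_\alpha(1+|\omega|)^{-\beta-|\alpha|}$. Thus $\chi U_\ell$ is bounded in $H^m$ for each $m<\beta-d/2$. Integration by parts shows that $(1-\chi)U_\ell$ is bounded in the Schwartz space.

Set $k_\ell^\flat(x)=\ell^\gamma(\chi U_\ell)(x/\ell)$ and $k_\ell^\sharp=k-k_\ell^\flat$. The function $k_\ell^\sharp$ is the sum of $\ell^\gamma\{(1-\chi)U_\ell\}(\cdot/\ell)$ and the inverse transform of $\hat k(\omega)\chi(\ell\omega)$. Therefore
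$$\|\ell^{|\alpha|}\partial^\alpha k_\ell^\sharp\|_{H^\beta}^2\lesssim\ell^{-d},\qquad|\alpha|\le2.\tag{10}$$

*Step 2: the linear process.* Put $\mu=G-G^*$ and $\delta_n=\sqrt{r_n/n}$, and define
$$y_{G,\alpha}(x)=\frac{\ell(x)^{|\alpha|}\partial^\alpha f_\mu(x)}{f_*(x)},\qquad W=\sum_i\ell(X_i)^{-d}.$$
For independent signs $\epsilon_i$, $|\alpha|\le2$ and $\delta\ge\delta_n$, we claim that
$$\mathbb E_\epsilon\sup_{G:\|\mu\|\le\delta}\Big|\sum_i\epsilon_iy_{G,\alpha}(X_i)\Big|\lesssim\delta\sqrt W.\tag{11}$$

For $X_i\in\Omega$, split $k$ at scale $\ell(X_i)$. The smooth parts, together with the terms with $X_i\notin\Omega$, have the form $\int\sum_i\epsilon_i\varphi_i\,d\mu$. By (8) and (10), $\|\varphi_i\|_{H^\beta}^2\lesssim\ell(X_i)^{-d}$. Duality and orthogonality of the signs bound their contribution by $C\delta\sqrt W$.

The remaining terms equal $\sum_{Q\in\mathcal Q}\int Z_Q\,d\mu$, where
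$$Z_Q(\theta)=\sum_{X_i\in Q}\epsilon_i\,\ell_Q^{|\alpha|}\,\partial^\alpha k_{\ell_Q}^\flat(X_i-\theta)/f_*(X_i)$$
is supported in $3Q$. Choose $m\in(d/2,\beta-d/2-2)$. Rescaling and the embedding $H^m\subset L^\infty$ give $\mathbb E_\epsilon\|Z_Q\|_\infty^2\lesssim\ell_Q^{2\gamma}\,\#\{i:X_i\in Q\}$. Hence
$$\mathbb E_\epsilon\sum_Q\ell_Q^{d-2\beta}\|Z_Q\|_\infty^2\lesssim W.$$
Because $G$ is nonnegative, $|\mu|(3Q)\le2G^*(5Q)+|\int\psi_Q\,d\mu|$. Final cubes are not heavy, so the dual form of (9) yields
$$\sum_Q\ell_Q^{2\beta-d}\,|\mu|(3Q)^2\lesssim r_n/n+\|\mu\|^2.$$
Cauchy–Schwarz now proves (11).

*Step 3: the nonlinear process.* Let $\Phi_G$ be either $h_G$ or $h_G-\mathcal Lh_G$. We have
$$h_G=\log(1+y_{G,0}),\qquad\mathcal Lh=w\Delta h+(\nabla w+w\nabla\log f_*)\cdot\nabla h.$$
By (6), for each $x$ the vectors $(y_{G,\alpha}(x))_{|\alpha|\le2}$ form a uniformly bounded convex set on which $1+y_{G,0}\ge c$. The bounds on $w$ and $\nabla w$ show that $\Phi_G(x)$ is a uniformly Lipschitz function of this vector, vanishing at zero.

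Maurer's (2016) vector-contraction inequality bounds the Rademacher average of such functions by a constant times the sum of the Rademacher averages of the coordinates. So (11) holds for $\Phi_G$ as well.

Let $S(\delta)$ be the supremum of $|\sum_i\{\Phi_G(X_i)-\mathbb E\Phi_G(X_1)\}|$ over $\|\mu\|\le\delta$. Apply symmetrization and then, given the data, Kahane's comparison of the moments of Rademacher sums (Ledoux and Talagrand, 1991, Theorem 4.7). This gives
$$\mathbb ES(\delta)^4\lesssim\delta^4\,\mathbb EW^2\lesssim\delta^4(nr_n)^2,\qquad\delta\ge\delta_n.$$
The last step uses $\mathbb E\ell(X_1)^{-d}\lesssim r_n$ and $\ell_{\min}^{-d}\lesssim n$.

*Step 4: peeling.* Fix $a>0$. Since $\mathbb E(S-z)_+\le\mathbb ES^4/z^3$ for $z>0$,
$$\begin{aligned}
&\mathbb E\sup_G\Big[\sum_i\{\Phi_G(X_i)-\mathbb E\Phi_G(X_1)\}-an\|\mu\|^2\Big]\\
&\qquad\le\mathbb ES(\delta_n)+\sum_{j\ge0}\mathbb E\{S(2^{j+1}\delta_n)-a4^jr_n\}_+\le C_ar_n.
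\end{aligned}\tag{12}$$
For both choices of $\Phi_G$,
$$\mathbb E\Phi_G(X_1)=-\operatorname{KL}(f_*\|f_G)\le-H^2(f_G,f_*)\le-c\|\mu\|^2.$$
Thus (12) gives $\Gamma_n(w)\lesssim r_n$.

An NPMLE satisfies $\sum_ih_G(X_i)\ge0$. For $\Phi_G=h_G$ and small $a$, the supremum in (12) is therefore at least $nH^2(f_G,f_*)/2$. This proves the second assertion. ∎

### C.3 Proof of Proposition 2

Let $\nu=\sum_j\nu_j\delta_{\theta_j}$ be supported on the separated set. Put $g=f_\nu$ and $u=g/f_G$.

*A Bernstein inequality.* We first prove an inverse estimate of the type found in Narcowich, Ward and Wendland (2006). Test $\nu$ against a sum of disjoint bumps of width comparable to $\rho$ and heights $\nu_j$. By (7) and (9),
$$\sum_j\nu_j^2\lesssim\rho^{d-2\beta+2}\|g\|_{H^1}^2.$$
For $t\le\rho$, convolving $\nu$ with a nonnegative bump of diameter $t$ produces disjoint bumps. Plancherel's theorem then gives $\int_{|\omega|\le1/t}|\hat\nu|^2\lesssim t^{-d}\sum_j\nu_j^2$. Summing over dyadic frequency shells beyond $1/\rho$ yields
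$$\|g\|_{H^m}\le C_m\rho^{1-m}\|g\|_{H^1},\qquad1\le m<\beta-d/2.\tag{13}$$

*Sampling.* For $m>d/2$, the localized and rescaled Sobolev embedding reads
$$\sum_{\ell_Q=\tau}\tau^d\sup_Q|v|^2\lesssim\|v\|_{L^2}^2+\tau^{2m}\|v\|_{H^m}^2.$$
Apply it to $\nabla g$ and $\nabla^2g$ with $m<\beta-d/2-2$, and use (13). This controls the oscillations of $g$ and $\nabla g$ on the cubes in (D1). The function $\ell$ is constant on each of these cubes. With $E=\int_\Omega\ell^2|\nabla g|^2$, we obtain
$$\frac1n\sum_{X_i\in\Omega}\ell(X_i)^2|\nabla g(X_i)|^2\ge cE-C\frac{\tau^2}{\rho^2}\|g\|_{H^1}^2,\qquad\frac{\|u\|_n^2}n\lesssim\|g\|_{L^2}^2+\tau^2\|g\|_{H^1}^2.\tag{14}$$
The second inequality uses (8) for the observations outside $\Omega$.

*Counting dimensions.* Divide each cube of $\mathcal Q$ into $J^d$ equal cubes, and require $g$ to have mean zero on each. These are $O(J^dr_n)$ linear conditions on $\nu$. Poincaré's inequality, (8) and the choice of $\Omega$ give
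$$\|g\|_{L^2}^2\le2\int_\Omega g^2\lesssim J^{-2}E,\qquad\|g\|_{H^1}^2\lesssim\ell_{\min}^{-2}E.$$
In particular, $E>0$ when $\nu\ne0$. By (3), $\tau/(\rho\ell_{\min})\to0$, so the error terms in (14) are $o(E)$.

Now use $\nabla u=\nabla g/f_G-u\nabla\log f_G$, together with (6) and $w\ge\ell^2$ on $\Omega$. We find
$$\mathcal E_n(u)\ge nE\{c-CJ^{-2}-o(1)\},\qquad\|u\|_n^2\le nE\{CJ^{-2}+o(1)\}.$$
For a large constant $J$, (2) applies. The constrained space thus has dimension at most $\mathcal T$, and the proposition follows. ∎

## Appendix D. Clusters of atoms

Let $p=\lfloor\beta\rfloor+1$, and let $M_0$ be the number of monomials in $d$ variables of degree less than $p$. Sections D.1–D.3 prove Proposition 3 outside the spline case, and Section D.4 treats that case.

### D.1 Measures carried by a cluster

The following compactness argument is related to the limits of interpolation spaces studied by de Boor and Ron (1990).

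**Lemma 1.** *Fix a basis $\zeta_1,\dots,\zeta_d$ of $\mathbb C^d$ and an integer $j\ge1$, and put $m=j^d+1$. There are $\varepsilon_j\in(0,1/2)$ and $C_j<\infty$ with the following property. Given $\lambda>0$, any $m$ distinct points in $B(0,\varepsilon_j\lambda)$ and any $j$ homogeneous linear constraints, some complex measure $\nu$ on these points satisfies the constraints and*
$$\Big|\int\varphi\,d\nu\Big|\le C_j\max_{l<m}\lambda^l\sup_{B(0,\lambda/2)}|\nabla^l\varphi|\qquad\text{for all smooth }\varphi,\tag{15}$$
$$\Big|\int(\zeta_a\cdot\theta)^l\,d\nu\Big|=\lambda^l\qquad\text{for some }a\le d\text{ and }l\le j.\tag{16}$$

*Proof.* By scaling, take $\lambda=1$. Let the points lie in $B(0,\varepsilon)$, and put $\|\nu\|_*=\max_{|\alpha|<m}|\int\theta^\alpha d\nu|$.

The Kergin interpolant of $\varphi$ is a polynomial of degree less than $m$ that agrees with $\varphi$ at the points. Its Newton coefficients are averages of derivatives of order less than $m$ over their convex hull (Kergin, 1980; Micchelli, 1980). Hence
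$$\Big|\int\varphi\,d\nu\Big|\le C_j\|\nu\|_*\max_{l<m}\sup_{B(0,\varepsilon)}|\nabla^l\varphi|.$$
In particular, $\|\cdot\|_*$ is a norm on measures carried by the points, and each moment of degree at least $m$ is $O(\varepsilon\|\nu\|_*)$.

We claim that, for small $\varepsilon$, one of the $d$ maps
$$\nu\mapsto\Big(\int(\zeta_a\cdot\theta)^l\,d\nu\Big)_{l=0}^j\in\mathbb C^{j+1}$$
has a uniformly bounded right inverse. The range of that inverse contains a nonzero measure satisfying the $j$ constraints. Normalizing it proves the lemma.

Suppose that the claim fails along configurations with $\varepsilon\to0$. Along a subsequence, their spaces of moment functionals converge to an $m$-dimensional space $V$ of functionals on $\mathbb C[\theta]$. These functionals annihilate all monomials of degree at least $m$. Multiplying a measure by a coordinate does not enlarge its support, so the annihilator $\mathcal I$ of $V$ is an ideal, of codimension $m$.

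Put $y_a=\zeta_a\cdot\theta$. If $y_a^j\in\mathcal I$ for all $a$, the codimension would be at most $j^d<m$. Thus $y_a^j\notin\mathcal I$ for some $a$. Since $y_a$ is nilpotent modulo $\mathcal I$, the polynomials $1,y_a,\dots,y_a^j$ are independent modulo $\mathcal I$. The corresponding map from $V$ to $\mathbb C^{j+1}$ is therefore onto. Surjectivity persists along the subsequence with a uniform bound, which is a contradiction. ∎

### D.2 The direction generated by a cluster

We choose the basis $\zeta_1,\dots,\zeta_d$ so that, for polynomials $P$,
$$\sigma P\text{ is a polynomial}\quad\Longrightarrow\quad P\text{ vanishes on every line }\mathbb C\zeta_a.\tag{17}$$
If $\sigma$ is not a rational function, only $P=0$ qualifies and any basis works.

Otherwise $d\ge2$, because the spline case is excluded. Write $\sigma=P_1/P_0$ in lowest terms. Then $\beta$ is an integer, and $P_0$ is homogeneous and nonconstant. Since $k$ is real, $\overline{\sigma(\omega)}=\sigma(-\omega)=(-1)^\beta\sigma(\omega)$, so $P_0$ can be chosen real. If its complex zeros lay in a hyperplane, $P_0$ would be a multiple of a power of a real linear form. Then $\sigma$ would be unbounded on the unit sphere. The zeros of $P_0$ therefore contain a basis, and this basis satisfies (17).

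**Lemma 2.** *Fix $j\ge p$ and work on $\mathcal D$. Place the origin at a point of $K$. Let $\lambda\lesssim\rho$, put $R=\max\{\lambda,\tau\}\log n$, and suppose that $R^\kappa=o\{(\lambda/R)^j\}$. Let $\nu$ be supported in $B(0,\lambda/2)$, satisfy (15) and (16), and annihilate polynomials of degree less than $p$. Suppose that, for some $A\ge1$, $|f_\nu(X_i)|\le A\lambda^\gamma$ whenever $|X_i|<\lambda$. Then, for large $n$ and every $G\in\mathcal P(K)$,*
$$\sum_{X_i\in\Omega}|\nabla f_\nu(X_i)|^2\ge c_j\,nR^{d-2}\lambda^{2\gamma}(\lambda/R)^{2j},\qquad\|f_\nu/f_G\|_n^2\le C_j\,nR^d\lambda^{2\gamma}A^2.$$

*Proof.* Let $F_\alpha$ be the inverse Fourier transform of $(i\omega)^\alpha\sigma$. For $|\alpha|\ge p$, it is smooth away from zero and homogeneous of degree $\gamma-|\alpha|<0$. The standard kernel estimates for symbols (Stein, 1993, Chapter VI, §4) give
$$|\partial^\alpha k(x)|\le C_\alpha|x|^{\gamma-|\alpha|},\qquad|\partial^\alpha k(x)-F_\alpha(x)|\le C_\alpha|x|^{\gamma+\kappa-|\alpha|}.\tag{18}$$
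The first holds for $x\ne0$ and the second for $0<|x|\le1$. Constants below may depend on $j$.

*Upper bound.* Apply (15) to $k(x-\cdot)$ minus its Taylor polynomial of degree $p-1$. This gives
$$|f_\nu(x)|\lesssim\lambda^\gamma(\lambda/|x|)^{p-\gamma}\quad(|x|\ge\lambda),\qquad|f_\nu(x)|\lesssim\lambda^pk(x)\quad(|x|\ge2).$$
By (D1), the ball of radius $2^lR$ contains $O(n2^{ld}R^d)$ observations from $\Omega$. Since $p-\gamma>d$, summing over dyadic annuli proves the required bound on $\Omega$. Observations outside $\Omega$ contribute $O(n\lambda^{2p})$, which is of smaller order.

*Lower bound.* Define the polynomial
$$P(\omega)=\sum_{l=p}^jP^{(l)}(\omega),\qquad P^{(l)}(\omega)=\frac1{l!}\int(-i\omega\cdot\theta/R)^l\,d\nu(\theta),$$
and let $F_P$ be the inverse transform of $\sigma P$. Expand $\nabla k(Rx-\cdot)$ to degree $j$, and use (15) and (18). Uniformly for $x$ in any fixed annulus,
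$$R^{1-\gamma}\nabla f_\nu(Rx)=\nabla F_P(x)+O\{(\lambda/R)^{j+1}+R^\kappa\}.\tag{19}$$

Consider the finite-dimensional space of polynomials with terms of degrees $p,\dots,j$. For a sufficiently large fixed annulus $\mathcal A$, the seminorm $\|P\|_{\mathcal A}=\sup_{\mathcal A}|\nabla F_P|$ vanishes only if $\nabla F_P=0$ on $\mathbb R^d\setminus\{0\}$. In that case $F_P$, which decays at infinity, is supported at the origin. Then $\sigma P$ is a polynomial, and (17) gives $P^{(l)}(\zeta_a)=0$ for all $l$ and $a$.

By finite dimensionality, $\|P\|_{\mathcal A}$ therefore dominates every $|P^{(l)}(\zeta_a)|$ up to a constant. For the same reason it dominates $|\nabla^2F_P|$ on a neighborhood of $\mathcal A$. By (16), $\|P\|_{\mathcal A}\gtrsim(\lambda/R)^j$, so the error in (19) is negligible. Thus
$$|\nabla f_\nu|\gtrsim R^{\gamma-1}(\lambda/R)^j$$
on a ball of radius $cR$ inside $\Omega$. This ball contains at least $cnR^d$ observations. Since $R\ge\lambda$, the lower bound follows. ∎

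### D.3 Proof of Proposition 3 outside the spline case

Put $M_1=M_0^d+1$. By (3), we can fix $\delta>0$ with
$$5\delta M_1<\min\Big\{\kappa\vartheta,\ 2\vartheta-\frac2{2\beta-d}-\frac d{2\beta+d}\Big\}.\tag{20}$$
Choose $T_*$ so that $\sum_{T=1}^{T_*}\delta/(M_0+T)>4$. Let $\rho_i=\rho n^{-i\delta}$, and let $I$ be the first index with $\rho_I\le n^{-1/d-\delta}$. Neither $T_*$ nor $I$ depends on $n$. Set
$$M=M_1^I\{(M_0+T_*)^d+1\}.$$

*Descending through the scales.* Consider the atoms in a ball of radius $\rho_i$. Either $M_1$ of them are $\rho_{i+1}$-separated, or a ball of radius $\rho_{i+1}$ centered at an atom contains at least a fraction $1/M_1$ of them. Starting from $M$ atoms and iterating, we reach one of the two cases below. In each case we move the origin to the center of the ball.

*Case 1: for some $i<I$, a ball of radius $\rho_i$ contains $M_1$ atoms that are $\rho_{i+1}$-separated.* Apply Lemma 1 with $j=M_0$ and $\lambda=\rho_i/\varepsilon_j$. The constraints are that all moments of degree less than $p$ vanish. Applying (15) to a bump around each atom shows that $\nu$ has total variation $O(n^{\delta M_1})$.

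On $B(0,2\lambda)$, the kernel is within $O(\lambda^\gamma)$ of a polynomial of degree less than $p$. Indeed, its frequencies above $1/\lambda$ contribute $O(\lambda^\gamma)$, and the rest has $p$th derivatives of size $O(\lambda^{\gamma-p})$. We may therefore take $A=Cn^{\delta M_1}$ in Lemma 2. Since $\rho_i>n^{-1/d-\delta}$, we also have $R/\lambda\le n^{\delta+o(1)}$.

*Case 2: a ball of radius $\rho_I$ contains $(M_0+T_*)^d+1$ atoms.* Let $D_1\le D_2\le\cdots$ be the distances from its center to the observations. Define $\eta_l\ge0$ for $l\ge2$ by
$$n^{-\eta_l}=\min\{1,2n^{1/d}D_l\}.$$
The $l$th nearest observation is within $2D_l$ of the nearest one. So (D2) gives $\sum_{l\ge2}\eta_l\le4$. By the choice of $T_*$, some $T\in\{1,\dots,T_*\}$ satisfies
$$(M_0+T)\,\eta_{T+1}\le\delta.$$

Put $j=M_0+T$ and $\lambda=\frac12n^{-1/d-\eta_{T+1}}$. Then $\lambda\le D_{T+1}$. Also $\rho_I/\lambda\to0$, because $\eta_{T+1}\le\delta/2$. Apply Lemma 1 with the $M_0$ moment constraints and the $T$ constraints that $f_\nu$ vanish at the $T$ nearest observations. We may take $A=1$, and $(R/\lambda)^j\le n^{\delta+o(1)}$.

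*Conclusion.* In both cases $j$ is bounded, $R\lesssim\rho\log n$, and
$$A(R/\lambda)^j\le n^{2\delta M_1+o(1)}.$$
By (20), Lemma 2 applies. For $u=f_\nu/f_G$, it shows that $\sum_{X_i\in\Omega}|\nabla f_\nu(X_i)|^2$ is positive and at least $n^{2\vartheta-4\delta M_1-o(1)}\|u\|_n^2$. This factor diverges, so (6) gives the same conclusion with $\nabla u$ in place of $\nabla f_\nu$. Finally, $w\ge\ell_{\min}^2$ on $\Omega$, and (1) and (20) give
$$\mathcal T\ge n^{2\vartheta-2/(2\beta-d)-4\delta M_1-o(1)}\ge n^{d/(2\beta+d)+c}.\qquad∎$$

### D.4 Proof of Proposition 3 in the spline case

Here $d=1$, $\beta\ge4$ is an integer and $\rho=n^{-3/4}$. By Assumption 1, the distributional derivative of $k$ of order $\beta$ has the form
$$k^{(\beta)}=c_0\delta_0+q,\qquad c_0\ne0,\qquad|q|\lesssim k,\qquad\int q=-c_0.$$
Take $M=3\beta$, and let $\theta_1<\dots<\theta_M$ be atoms in the ball.

*Suppose that $[\theta_\beta,\theta_{2\beta+1}]$ contains an observation $x_0$.* Choose $2\beta$ consecutive points of this list such that $x_0$ lies in their middle interval. Let $N_1,\dots,N_\beta$ be the normalized B-splines of degree $\beta-1$ with these knots, and let $\xi_l$ be their Greville points (de Boor, 2001). The $N_l$ are unimodal with values in $[0,1]$, and
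$$v=\sum_l(\xi_l-x_0)N_l$$
equals $x-x_0$ on the middle interval. Thus $v'(x_0)=1$ and $\|v\|_\infty+\|v'\|_{L^1}\lesssim\rho$.

The measure $\nu=v^{(\beta)}$ is carried by the atoms, and $f_\nu=c_0v+q*v$. So $f_\nu'(x_0)=c_0+O(\rho)$. Also, $|f_\nu|\lesssim\rho$ on the ball and $|f_\nu|\lesssim\rho^2k$ elsewhere. For $u=f_\nu/f_G$, (D1) gives $\|u\|_n^2\lesssim n\rho^3$, while $|u'(x_0)|\ge c$. By (1),
$$\mathcal T\gtrsim\frac{\ell_{\min}^2}{n\rho^3}\gtrsim n^{5/4-2/7},$$
which gives the first alternative.

*Suppose that this interval contains no observation.* The left side of (5) is smooth in $\theta$ on the interval and equals one at more than $\beta$ points. By Rolle's theorem, some $\theta$ in the interval satisfies
$$\frac1n\sum_i\frac{q(X_i-\theta)}{f_G(X_i)}=0.$$
The functions $q(\cdot-\theta)/f_G$ are uniformly bounded, and equicontinuous on compact sets away from $\theta$. Together with $f_*\lesssim k$ and (D3), this shows that their empirical and population means differ by $o(1)$, uniformly in $\theta$, $G$ and $G^*$. The population mean is
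$$\int q(x-\theta)\frac{f_*(x)}{f_G(x)}\,dx=-c_0+O(\|f_G-f_*\|_{L^1}).$$
Hence $\|f_G-f_*\|_{L^1}\ge c$, which gives the second alternative. ∎
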